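# Nonparametric Comparison of Two Convex Bodies from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of deciding whether two unknown convex bodies in $\mathbb R^d$ coincide, given $n$ uniform samples from each, is studied. The dimension $d\ge2$ is fixed, and nothing is assumed beyond convexity. Learning both bodies detects a total variation distance of order $n^{-2/(d+1)}$. The smallest detectable distance is shown to be of order $n^{-(4d+10)/((d+1)(d+6))}$ for $d\ge3$, and of order $(n^3\log n)^{-1/4}$ in the plane. It is attained by a polynomial-time test based on maximum mean discrepancy, whose kernel is aligned with the convex hulls of the data. Estimation of the distance between the bodies is then studied, and its minimax rate is shown to be $n^{-3/(d+2)}$. All upper and lower bounds match up to constants. Thus two-sample testing at distance $\varepsilon$ needs more than $\varepsilon^{-d/4}$ samples, although fewer than $\varepsilon^{-2}$ suffice when one body is known.

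## 1 Introduction

We study the following problem. Two convex bodies $K$ and $L$ in $\mathbb R^d$ are unknown, and $n$ points are drawn uniformly from each. A test must decide whether $K=L$ or the two uniform distributions are at total variation distance at least $\varepsilon$. The bodies may have corners and flat faces, and their position, size and eccentricity are arbitrary.

In the language of learning theory, this is equivalence testing of two convex concepts from positive examples. It arises, for example, when one asks whether the region occupied by the data has changed between training and deployment.

One solution is to learn both bodies and compare the estimates. For univariate shape-restricted families, testing is cheaper than learning, and optimal tests are known [1]. Diakonikolas, Kane and Liu [2] treated multivariate families built from axis-parallel rectangles, using the $\mathcal A_k$ distance. They asked whether variants of that distance lead to optimal two-sample and one-sample tests for other multivariate shape-restricted families [2, Question 4.2]. Uniform distributions on convex bodies are among the most classical of these families. To our knowledge, it was not known whether two-sample testing for them is any easier than learning, or any harder than one-sample testing.

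We obtain the optimal tests by a direct geometric route. The difficulty is that the distances of interest are much smaller than the accuracy to which either boundary can be located. The convex hulls of the samples nevertheless reveal a thin layer that contains both boundaries, as well as their approximate slopes. We build a kernel from small boxes in this layer, tilted according to those slopes, and compare the samples by maximum mean discrepancy (MMD).

We let $n\to\infty$ with $d$ fixed, and use the following notation:

- $c,C$ denote positive constants that may change from line to line, and depend only on $d$ and, in upper bounds, on the target error probability;
- $f\asymp g$ means $cg\le f\le Cg$ for all large $n$;
- $f=\omega(g)$ means $f/g\to\infty$;
- $|\cdot|$ denotes the volume of a set or the Euclidean norm of a vector;
- a dyadic number is an integer power of $2$.

### 1.1 Main Contributions

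We determine the minimax rates of two-sample testing and of distance estimation. They are the two middle rows of the table, and the other rows are included for comparison.

| Task | Minimax rate | Where |
|---|---|---|
| Testing, one body known | $n^{-(d+3)/(2d+2)}$ | Proposition 1 |
| Testing, both unknown | $n^{-\frac{4d+10}{(d+1)(d+6)}}$ if $d\ge3$; $(n^3\log n)^{-1/4}$ if $d=2$ | Theorems 1–3 |
| Estimating the distance, both unknown | $n^{-3/(d+2)}$ | Theorem 4 |
| Learning a body | $n^{-2/(d+1)}$ | [3, 4] |

The four rates are distinct in every dimension $d\ge2$. For both middle rows, the best earlier upper bound that we know is the learning rate. For large $d$, the exponent of $1/\varepsilon$ in the sample complexity is about $d/4$ for testing, $d/3$ for distance estimation and $d/2$ for learning. It stays below $2$ when one body is known.

### 1.2 Related Work

The minimax rate for learning a convex body is given in [3, 4], and the dependence on the dimension is studied in [4, 5]. The volume of a single body can be estimated at the faster rate $n^{-(d+3)/(2d+2)}$, as shown by Gayraud [6] and by Baldin and Reiß [7]. One-sample testing of supports with smooth boundaries is treated in [8]. Proposition 1 follows from the ideas of [6–8].

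For discrete distributions, two-sample testing is harder than one-sample testing, because unknown mass shared by both distributions can hide their difference [9]. Our lower bounds use a geometric form of this idea. For Hölder densities the two problems have the same rate [10, 11]. The smooth theory does not give our rates. The indicator of a convex body has $L_2$ smoothness $1/2$, for which the usual formula yields only $n^{-2/(d+2)}$.

We borrow several tools. The MMD estimator is from [12]. Maximizing such estimators over a geometric family, with a union bound on the type I error, is the scheme used in [13]. Approximation of convex surfaces on cells of width $\sqrt h$ and height $h$ is classical [14]. Our distance estimator applies a second-order correction to a preliminary estimate, as in [15, 16]. The lower bounds use the chi-square method [17] and moment matching [18].

### 1.3 Organization of the Paper

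Section 2 states the problem and the preliminary facts. Section 3 presents the test and the matching necessary conditions. Section 4 treats distance estimation and the case of one known body. Section 5 concludes, and the appendices contain the proofs.

## 2 Problem Statement and Preliminaries

### 2.1 Problem Statement

A convex body is a compact convex set with nonempty interior. Let $p$ and $q$ be the uniform distributions on convex bodies $K,L\subset\mathbb R^d$. Their total variation distance is
$$D(K,L)=1-\frac{|K\cap L|}{\max\{|K|,|L|\}}.$$
It is invariant under invertible affine maps, and
$$D(K,L)\le\frac{|K\triangle L|}{\max\{|K|,|L|\}}\le2D(K,L).$$

We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$. The hypotheses are $H_0:K=L$ and $H_1:D(K,L)\ge\varepsilon$. The risk of a test $T$ is
$$R_n(T,\varepsilon)=\sup_{K=L}P(T\text{ decides }H_1)+\sup_{D(K,L)\ge\varepsilon}P(T\text{ decides }H_0).$$

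**Definition 1.** Tests $T_n$ are consistent at separation $\varepsilon_n$ if $R_n(T_n,\varepsilon_n)\to0$.

We write
$$\rho=\begin{cases}n^{-\frac{4d+10}{(d+1)(d+6)}},&d\ge3,\\(n^3\log n)^{-1/4},&d=2,\end{cases}\qquad \delta=n^{-\frac3{d+2}},\qquad h=n^{-\frac2{d+1}},\qquad \tau=\sqrt{h/n}=n^{-\frac{d+3}{2d+2}}.$$

### 2.2 Preliminaries of MMD

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a bounded kernel, and let $\mathrm{MMD}^2=\|\mathbb E_p\phi-\mathbb E_q\phi\|^2$. An unbiased estimator based on $m\ge2$ pairs is [12]
$$\mathrm{MMD}_u^2=\frac1{m(m-1)}\sum_{i\ne j\le m}\big[k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(X_j,Y_i)\big].$$

**Lemma 1.** Let $S^2=\iint k^2\,d(p+q)\,d(p+q)$. Then
$$\operatorname{Var}(\mathrm{MMD}_u^2)\le\frac{4S\cdot\mathrm{MMD}^2}{m}+\frac{4S^2}{m^2}.$$

*Proof.* Let $\mu$ and $\Sigma$ be the mean and covariance of $\phi(X_1)-\phi(Y_1)$. By Hoeffding's decomposition, the variance is $4\langle\mu,\Sigma\mu\rangle/m+2\|\Sigma\|_{\rm HS}^2/(m(m-1))$. Moreover $0\preceq\Sigma\preceq\int\phi\otimes\phi\,d(p+q)$, and the last operator has Hilbert–Schmidt norm $S$. ∎

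### 2.3 Preliminaries of Convex Hulls

The convex hull of $m$ uniform points in a convex body misses an expected fraction at most $Cm^{-2/(d+1)}$ of its volume. The constant depends only on $d$ [19, 20].

Set $m=\lfloor n/2\rfloor$. Let $\hat K$ and $\hat L$ be the convex hulls of the last $m$ points of the two samples. All other statistics are computed from the first $m$ points, which are independent of the hulls.

Given $\alpha\in(0,1)$, Markov's inequality provides a constant $\gamma$ such that the event
$$\mathcal E=\big\{|K\setminus\hat K|\le\gamma h|K|,\ \ |L\setminus\hat L|\le\gamma h|L|\big\}$$
has probability at least $1-\alpha/4$. On $\mathcal E$, the triangle inequality gives
$$|D(\hat K,\hat L)-D(K,L)|\le2\gamma h.\tag{1}$$

## 3 Two Unknown Bodies

### 3.1 Test and Performance

We first attach a system of boxes to a full-dimensional polytope $M$.

*Coordinates.* Apply an affine map after which $M$ contains the ball of radius $4\sqrt d$ about the origin, and $|M|$ is bounded in terms of $d$. For instance, map a largest simplex spanned by vertices of $M$ onto a fixed regular simplex circumscribed about this ball. Any convex body that contains this ball and has volume at most $2|M|$ lies in a ball $\{|x|\le R_d\}$, where $R_d$ depends only on $d$.

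For a unit vector $e$, fix orthonormal coordinates $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ with $z=\langle x,e\rangle$. Define the half-cylinder
$$\mathcal Z_e=\{y\in[-1,1)^{d-1},\ z\ge0\}.$$
Fix a finite set $\mathcal N$ of unit vectors, depending only on $d$, whose half-cylinders cover $\{|x|\le R_d\}$.

For a convex body $K$ with $M\subset K\subset\{|x|\le R_d\}$, let
$$u_K(y)=\max\{z:(y,z)\in K\}.$$
On $[-4,4]^{d-1}$ this function is concave, with values in $[4,R_d]$. Hence it is $R_d$-Lipschitz on $[-3,3]^{d-1}$.

*Boxes.* Let $\sigma\in(\sqrt h/2,\sqrt h]$ be dyadic. Partition $[-1,1)^{d-1}$ into cubes $Q$ of side $\sigma$, and let $g_Q$ be a supergradient of $u_M$ at the center of $Q$. For dyadic $\ell\le\sigma$, partition each $Q$ into cubes $P$ of side $\ell$. Let $\mathcal B_{e,\ell}$ consist of those sets
$$\{(y,z):\ y\in P,\ \ j\ell\sigma\le z-\langle g_Q,y\rangle<(j+1)\ell\sigma\},\qquad P\subset Q,\ j\in\mathbb Z,$$
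that lie in $\{z>0\}$. These boxes are disjoint, and each has volume $\ell^d\sigma$ and diameter at most $C\ell$. For large $n$ they cover $\mathcal Z_e\setminus M$.

*Kernels.* Let $\mathcal L$ be the set of dyadic numbers in $[\rho/\sigma,\sqrt\rho\,]$. Since $\rho/\sigma^2\to0$ polynomially fast, $\mathcal L$ has $\asymp\log n$ elements, all smaller than $\sigma$. Define
$$k_e(x,x')=\sum_{\ell\in\mathcal L}\frac1\ell\sum_{B\in\mathcal B_{e,\ell}}\mathbf 1\{x,x'\in B\setminus M\},\qquad \Gamma=\sum_{\ell\in\mathcal L}\ell^{d-2}.$$
We have $\Gamma\asymp\rho^{(d-2)/2}$ for $d\ge3$, and $\Gamma\asymp\log n$ for $d=2$. In both cases the definition of $\rho$ gives
$$n^2\rho^4\Gamma\asymp\sigma^3.\tag{2}$$

*The test.* If $D(\hat K,\hat L)>2\gamma h$, decide $H_1$. Otherwise, build the kernels from $M=\hat K\cap\hat L$, and use the rule
$$\max_{e\in\mathcal N}\mathrm{MMD}_u^2[k_e]\ \begin{cases}\ge t,&\text{decide }H_1,\\<t,&\text{decide }H_0.\end{cases}\tag{3}$$

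**Theorem 1.** For each $\alpha\in(0,1)$ there are constants $A_0$ and $A$, depending only on $d$ and $\alpha$, such that the above test $T$ with $t=A_0\rho^2\Gamma$ satisfies
$$R_n(T,A\rho)\le\alpha$$
for all large $n$.

*Proof.* See Appendix B. ∎

For fixed $d$, the hulls and their intersection have polynomially many faces, and only boxes that contain sample points are needed. The test therefore takes polynomially many arithmetic operations.

Convexity is used twice. It prevents a difference of size $\varepsilon$ between two boundaries from cancelling inside columns much narrower than $\sqrt\varepsilon$. It also makes the slopes $g_Q$ accurate to order $\sigma$ on average, so that the boundaries cross few boxes in each column. For $d\ge3$, the largest scale in $\mathcal L$ carries most of the information. For $d=2$ all scales contribute equally, which accounts for the logarithmic gain.

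### 3.2 Necessary Conditions

The next theorem applies to all tests, whatever their running time.

**Theorem 2.** There is a constant $C$, depending only on $d$, such that for every $A>0$, with $x=CA^{(d+6)/2}$,
$$\liminf_{n\to\infty}\ \inf_T R_n(T,A\rho)\ \ge\ \max\Big\{\tfrac12e^{-x},\ 1-\tfrac12\sqrt{e^x-1}\Big\}.$$

*Proof.* See Appendix C. The boundary is divided into caps that each receive a bounded expected number of points. Within a cap, the two boundaries share a random height and tilt, and carry small ripples. The ripples agree under $H_0$ and are independent under $H_1$. ∎

The bound is positive for every $A$, and tends to one as $A\to0$. Combining it with Theorem 1, in which $\alpha$ is allowed to tend to zero slowly, gives the following.

**Theorem 3 (Optimality).** Consistent tests at separation $\varepsilon_n$ exist if and only if $\varepsilon_n=\omega(\rho)$. The test of Section 3.1 attains this boundary.

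## 4 Generalization to Other Tasks

### 4.1 Estimating the Distance

One may want to know how far apart the bodies are. The boxes of Section 3.1, at a single fine scale, give an optimal estimator.

Relabel the samples so that $|\hat K|\ge|\hat L|$, and build the boxes from $M=\hat K$. Take a dyadic $\ell$ with $\ell\sigma\asymp\delta$. Since $\delta/h\to0$, we have $\ell\le\sigma$ for large $n$. For $x\notin M$ with $|x|\le R_d$, let $B(x)\in\mathcal B_{e,\ell}$ be the box containing $x$, where $e$ is the first element of $\mathcal N$ with $x\in\mathcal Z_e$.

Let $p_m,q_m$ be the empirical measures of the first $m$ points, and set
$$v_K=\frac{|\hat K|}{p_m(\hat K)},\qquad v_L=\frac{|\hat L|}{q_m(\hat L)},\qquad U=\frac1{m^2}\sum_{i,j\le m}\psi(X_i,Y_j),$$
where
$$\psi(x',x)=\frac{\mathbf 1\{x'\notin\hat K,\ x\notin\hat K\cup\hat L,\ |x|\le R_d,\ x'\in B(x)\}}{\ell^d\sigma}.$$
The estimator is
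$$\hat D=1-\frac{|\hat K\cap\hat L|+v_K\,p_m(\hat L\setminus\hat K)+v_L\,q_m(\hat K\setminus\hat L)+v_Kv_LU}{\max\{v_K,v_L\}},\tag{4}$$
with $\hat D=0$ if a denominator vanishes.

**Theorem 4 (Optimality).** For each $\alpha\in(0,1)$ there is a constant $C$ such that, for large $n$,
$$\sup_{K,L}P\big(|\hat D-D(K,L)|>Cn^{-3/(d+2)}\big)\le\alpha.$$
There is also $c>0$ such that, for large $n$, every estimator $\tilde D$ satisfies
$$\sup_{K,L}P\big(|\tilde D-D(K,L)|>cn^{-3/(d+2)}\big)\ge\tfrac13.$$

*Proof.* See Appendix D. ∎

### 4.2 Testing Against a Known Body

If $K$ is known, the quadratic term in (4) is not needed, and the rate is that of volume estimation.

**Proposition 1.** Suppose $K$ is known, and let $\alpha\in(0,1)$. For large $n$, there is a test with risk at most $\alpha$ at separation $C\tau$. For a suitable $K$, every test has risk at least $1/2$ at separation $c\tau$.

*Proof.* See Appendix E. ∎

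## 5 Conclusion

We have determined, up to constants, how well two convex bodies can be compared from random samples. Testing equality is easier than estimating the distance, and both are polynomially easier than learning. Both also suffer from a curse of dimensionality in the exponent, which disappears when one body is known. The results assume a fixed dimension and equal sample sizes. We have not determined the dependence of the constants on $d$, or the trade-off between samples of different sizes.

# Appendix

## A Two Geometric Lemmas

We use the coordinates of Section 3.1 for a fixed $e$, and take $n$ large.

**Lemma 2.** Let $K$ be a convex body with $M\subset K\subset\{|x|\le R_d\}$ and $|K\setminus M|\le Ch$. For every dyadic $\ell\le\sigma$, at most $C'\ell^{1-d}$ boxes of $\mathcal B_{e,\ell}$ meet the graph of $u_K$. Every other box is contained in $K$ or disjoint from $K$.

*Proof.* The last claim holds because the boxes are connected and lie in $\{z>0\}$.

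Let $y_Q$ be the center of $Q$, and set
$$Q^*=y_Q+[-2\sigma,2\sigma]^{d-1},\qquad a_Q(y)=u_M(y_Q)+\langle g_Q,y-y_Q\rangle.$$
The function $a_Q-u_M$ is convex and nonnegative, so its maximum on $Q^*$ is attained at a vertex. Adding its values at opposite vertices cancels the linear part. Therefore
$$\sup_{Q^*}(a_Q-u_M)\le\sum_{v\in\{\pm2\sigma\}^{d-1}}\big[2u_M(y_Q)-u_M(y_Q+v)-u_M(y_Q-v)\big].$$

For fixed $v$, the centers split into at most $C\sigma^{2-d}$ arithmetic progressions with step $v$. Along each progression the bracket telescopes to a difference of two increments of $u_M$, which is at most $C\sigma$. Hence $\sum_Q\int_{Q^*}(a_Q-u_M)\le C\sigma^2$.

The cubes $Q^*$ have bounded overlap, so $\sum_Q\int_{Q^*}(u_K-u_M)\le C|K\setminus M|\le C\sigma^2$. Together these bounds give
$$\sum_Q\int_{Q^*}|u_K-a_Q|\le C\sigma^2.\tag{5}$$

If $f$ is convex on a ball of radius $\sigma$, its Lipschitz constant on the concentric ball of radius $\sigma/2$ is at most $C/\sigma$ times the mean of $|f|$ on the larger ball [21, Section 6.3]. Let $\lambda_Q$ be the Lipschitz constant of the convex function $a_Q-u_K$ on $Q$. Then $\lambda_Q\le C\sigma^{-d}\int_{Q^*}|u_K-a_Q|$, and (5) gives $\sum_Q\lambda_Q\le C\sigma^{2-d}$.

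On a cube $P\subset Q$, the function $u_K(y)-\langle g_Q,y\rangle$ varies by at most $\sqrt d\,\ell\lambda_Q$. The graph thus meets at most $2+\sqrt d\,\lambda_Q/\sigma$ boxes above $P$. The total is at most
$$\sum_Q(\sigma/\ell)^{d-1}\big(2+\sqrt d\,\lambda_Q/\sigma\big)\le C\ell^{1-d}.\qquad∎$$

**Lemma 3.** Let $K,L$ be convex bodies between $M$ and $\{|x|\le R_d\}$, and let $w=u_K-u_L$. With norms taken on $[-1,1)^{d-1}$, and $P$ ranging over the cubes of side $\ell\le\sigma$,
$$\|w\|_1\le2\sum_P\Big|\int_Pw\Big|+C\ell^2.$$

*Proof.* Take a dyadic $\lambda\in[18d\ell,36d\ell)$. Restrict $w$ to a line parallel to the $i$th axis, and split $[-1,1)$ into intervals $I$ of length $\lambda$.

There are points $s$ and $s'$ in the first and last thirds of $I$ with $|w(s)|+|w(s')|\le3\lambda^{-1}\int_I|w|$. The difference quotient between them has absolute value at most $9\lambda^{-2}\int_I|w|$. It is an average of $w'$, so
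$$\int_I|w'|\le\frac9\lambda\int_I|w|+\lambda\operatorname*{osc}_Iw'.$$
Since $w'$ is a difference of two bounded monotone functions, its oscillations sum to at most $C$. Integrating over the lines gives $\|\partial_iw\|_1\le9\|w\|_1/\lambda+C\lambda$.

Let $\bar w$ be equal on each $P$ to the mean of $w$ over $P$. The Poincaré inequality on cubes gives
$$\|w-\bar w\|_1\le\ell\sum_i\|\partial_iw\|_1\le\tfrac12\|w\|_1+C\ell^2.$$
Since $\|\bar w\|_1=\sum_P|\int_Pw|$, the lemma follows. ∎

## B Proof of Theorem 1

Condition on the hulls and assume $\mathcal E$. By (1), the first step of the test does not reject under $H_0$. Under $H_1$, rejection is correct. It therefore suffices to analyze (3) when $D(\hat K,\hat L)\le2\gamma h$.

In this case $|K\setminus M|\le3\gamma h|K|$, and likewise for $L$. For large $n$, in the coordinates attached to $M$,
$$M\subset K,L\subset\{|x|\le R_d\},\qquad|K|\asymp|L|\asymp1,\qquad|K\setminus M|+|L\setminus M|\le Ch.\tag{6}$$

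**The noise.** Let $k_{e,\ell}(x,x')$ indicate that $x,x'\in B\setminus M$ for some $B\in\mathcal B_{e,\ell}$. By (6), the measure $p+q$ has bounded density and gives mass at most $C\sigma^2$ to $M^c$. Hence
$$\iint k_{e,\ell}\,d(p+q)\,d(p+q)\le C\ell^d\sigma^3.$$
Using $k_{e,\ell}k_{e,\ell'}\le k_{e,\ell}$, we bound the quantity $S$ of Lemma 1 by
$$S^2\le C\sigma^3\sum_{\ell\le\ell'}\frac{\ell^d}{\ell\ell'}\le C\sigma^3\Gamma.$$
By (2), this gives
$$S/m\le C\rho^2\Gamma.\tag{7}$$

**The signal.** Suppose that $D=D(K,L)\ge A\rho$, with $A\ge1$ large. The half-cylinders cover $K\cup L$, so some $e\in\mathcal N$ satisfies
$$\|u_K-u_L\|_1=|(K\triangle L)\cap\mathcal Z_e|\ge cD.$$
Fix this $e$ and any $\ell\in\mathcal L$. Let $\mathcal A$ be the set of boxes in $\mathcal B_{e,\ell}$ that meet $K\triangle L$. Since $\ell^2\le\rho\le D/A$, Lemma 3 gives
$$\sum_{B\in\mathcal A}\big||B\cap K|-|B\cap L|\big|\ \ge\ \sum_P\Big|\int_P(u_K-u_L)\Big|\ \ge\ cD.$$

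Because $M\subset K\cap L$,
$$(p-q)(B\setminus M)=\frac{|B\cap K|-|B\cap L|}{|K|}+\Big(\frac1{|K|}-\frac1{|L|}\Big)\,|(B\cap L)\setminus M|.$$
By (6), the absolute values of the last terms sum to at most $CDh$. Thus, for large $n$,
$$\sum_{B\in\mathcal A}|(p-q)(B\setminus M)|\ge cD.\tag{8}$$

A box in $\mathcal A$ either meets one of the two graphs or is contained in $K\triangle L$. By Lemma 2, and since $\ell\sigma\ge\rho$ and $D\ge\rho$,
$$\#\mathcal A\le C\ell^{1-d}+\frac{CD}{\ell^d\sigma}\le\frac{CD}{\rho}\,\ell^{1-d}.$$
The Cauchy–Schwarz inequality and (8) now give
$$\sum_{B\in\mathcal B_{e,\ell}}\big[(p-q)(B\setminus M)\big]^2\ge cD\rho\,\ell^{d-1}.$$
Multiplying by $1/\ell$ and summing over $\mathcal L$, we obtain
$$\mathrm{MMD}^2[k_e]\ge cD\rho\Gamma\ge cA\rho^2\Gamma.\tag{9}$$

**The errors.** Let $A_0\ge1$. Under $H_0$, every estimator in (3) has mean zero. By Lemma 1, (7), Chebyshev's inequality and a union bound over $\mathcal N$, the conditional type I error is at most $C/A_0^2$.

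Under $H_1$, take $A$ so large that the right side of (9) is at least $2t$. Chebyshev's inequality then bounds the conditional type II error by
$$\frac{16S}{m\,\mathrm{MMD}^2}+\frac{16S^2}{m^2\,\mathrm{MMD}^4}\le\frac C{A_0}.$$

Choose $A_0$ so that the two bounds sum to at most $\alpha/2$, and then choose $A$. The failure of $\mathcal E$ adds at most $\alpha/4$ to each error. ∎

## C Proof of Theorem 2

The first two subsections are also used in Appendices D and E.

### C.1 A family of convex bodies

Let $K_0=\{(y,z):|y|^2\le z\le4d\}$, and set
$$\Lambda=4n/|K_0|,\qquad r=\Lambda^{-1/(d+1)}.$$
For $b\in2r\mathbb Z^{d-1}\cap[-1,1]^{d-1}$, define
$$T_b(y,z)=\big(b+ry,\ |b|^2+2r\langle b,y\rangle+r^2z\big).$$
This affine map preserves the paraboloid $\{z\ge|y|^2\}$ and has Jacobian $r^{d+1}=1/\Lambda$. The images of the standard cap $\mathcal C=\{|y|^2\le z\le1\}$ lie in $K_0$ and have disjoint interiors. Their number is $J\asymp r^{1-d}$.

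Let $I=[0,1/(4\sqrt d)]^{d-1}$. Call a smooth function $w$ on $\mathbb R^{d-1}$ *admissible* if it is supported in $I$ and
$$\int w=0,\qquad|w|\le\tfrac1{32},\qquad\|\nabla^2w\|_{\rm op}\le1.$$
For admissible $w$ and $\theta=(\theta_0,\theta_1)$ in the box $\mathcal T=[1/8,1/4]\times[0,1/(16\sqrt d)]^{d-1}$, set
$$f_{\theta,w}(y)=\theta_0+\langle\theta_1,y\rangle+\tfrac12|y|^2+w(y),\qquad N_{\theta,w}=\{|y|^2\le z<f_{\theta,w}(y)\}.$$

The function $f_{\theta,w}$ is convex. It is below $|y|^2$ when $|y|\ge1$, below $1$ when $|y|\le1$, and above $|y|^2$ on $I$. In particular, the *notch* $N_{\theta,w}$ lies in $\mathcal C$. Removing $T_b(N_{\theta,w})$ from $K_0$ amounts to intersecting $K_0$ with a closed convex set. Hence we obtain a convex body whenever we remove at most one notch from each cap. Its volume is at least $|K_0|-Cr^2$.

For $\theta,\theta'\in\mathcal T$, write $\Delta=(\Delta_0,\Delta_1)=\theta-\theta'$, and define
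$$G(y)=\Delta_0+\langle\Delta_1,y\rangle,\qquad\Phi(v)=-\frac12\int_I\big(|G+v|-|G|\big)\,dy.$$
The identity $2\min\{f,f'\}=f+f'-|f-f'|$, together with $\int w=\int w'=0$, gives
$$|N_{\theta,w}\cap N_{\theta',w'}|=|N_{\theta,0}\cap N_{\theta',0}|+\Phi(w-w').\tag{10}$$
We will also use
$$\Phi(v)+\Phi(-v)=-\int_I(|v|-|G|)_+\,dy.\tag{11}$$

### C.2 Reduction to one cap

Let $\pi_0,\pi_1$ be two laws of a pair of notches $(N,\tilde N)$. Define a prior $\Pi_i$ on $(K,L)$ by treating the caps independently. With probability $1/2$, a cap is left intact in both bodies. Otherwise, draw $(N,\tilde N)\sim\pi_i$, and remove the image of $N$ from $K$ and the image of $\tilde N$ from $L$.

For independent $(N,\tilde N)\sim\pi_i$ and $(N',\tilde N')\sim\pi_j$, set
$$E_{ij}=\mathbb E\exp\big(|N\cap N'|+|\tilde N\cap\tilde N'|\big),\qquad V=E_{00}-2E_{01}+E_{11}.$$

**Lemma 4.** If $JV/2\le x$, the two error probabilities of any test between $\Pi_0$ and $\Pi_1$ sum to at least
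$$\max\big\{\tfrac12e^{-x},\ 1-\tfrac12\sqrt{e^x-1}\big\}-o(1).$$

*Proof.* Give the observer independent Poisson processes of intensity $\Lambda$ on $K$ and on $L$. Each has at least $2n$ points in expectation, and so at least $n$ points with probability $1-o(1)$. Choosing $n$ of them at random simulates the original sample. It therefore suffices to treat the Poisson model.

Points outside the caps carry no information. Pull the points of one cap back to $\mathcal C$, where the intensity becomes $1$. Relative to a unit Poisson process on $\mathcal C$, a unit Poisson process on $\mathcal C\setminus N$ has density
$$F_N=e^{|N|}\mathbf 1\{\text{no point lies in }N\}.$$
Under the reference process, $\mathbb E[F_NF_{N'}]=e^{|N\cap N'|}$.

Under $\Pi_i$, the pair of processes in a cap has density $\frac12+\frac12\mathbb E_{\pi_i}[F_N\otimes F_{\tilde N}]$. Both densities are at least $1/2$, and their squared $L_2$ distance is $V/4$. The chi-square divergence for one cap is thus at most $V/2$.

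By independence, the divergence for all caps satisfies $1+\chi^2\le e^{JV/2}$. The lemma follows from the standard bounds $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $1-\mathrm{TV}\ge1/(2(1+\chi^2))$. ∎

### C.3 Shared and independent ripples

Fix a nonzero smooth $\varphi$, compactly supported in $(0,1)^{d-1}$, with $\int\varphi=0$, $|\varphi|\le1/32$ and $\|\nabla^2\varphi\|_{\rm op}\le1$. Partition $I$ into cubes $P_j$ of small side $s$, with lower corners $y_j$. Put
$$w_j(y)=s^2\varphi\big((y-y_j)/s\big),\qquad w_\xi=\sum_j\xi_jw_j.$$
The function $w_\xi$ is admissible for every vector of signs $\xi$.

Let $\theta$ be uniform on $\mathcal T$, and let $\xi,\eta$ be uniform sign vectors, all independent. Define
$$\pi_0=\text{law of }(N_{\theta,w_\xi},N_{\theta,w_\xi}),\qquad\pi_1=\text{law of }(N_{\theta,w_\xi},N_{\theta,w_\eta}).$$

We bound $V$. Condition on $\theta,\theta'$, and write $\Phi_j^\pm=\Phi(\pm2w_j)$, so that $|\Phi_j^\pm|\le s^{d+1}$. For signs $\xi_j,\xi_j'$,
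$$\exp\Phi\big((\xi_j-\xi_j')w_j\big)=1-\kappa_j+\beta_j(\xi_j-\xi_j')+\kappa_j\xi_j\xi_j',$$
where
$$\beta_j=\tfrac14\big(e^{\Phi_j^+}-e^{\Phi_j^-}\big),\qquad\kappa_j=\tfrac14\big(2-e^{\Phi_j^+}-e^{\Phi_j^-}\big).$$

The functional $\Phi$ is additive over disjoint supports. By (10), the conditional versions of $E_{00}$, $E_{01}$ and $E_{11}$ are therefore equal to the bounded factor $\exp(2|N_{\theta,0}\cap N_{\theta',0}|)$ times, respectively,
$$\prod_j\big[(1-\kappa_j)^2+2\beta_j^2+\kappa_j^2\big],\qquad\prod_j\big[(1-\kappa_j)^2+\beta_j^2\big],\qquad\prod_j(1-\kappa_j)^2.$$

There are $\asymp s^{1-d}$ indices, and $|\beta_j|,|\kappa_j|\le Cs^{d+1}$. Hence $\prod_j(1-\kappa_j)^2\le C$. Put $x_j=\beta_j^2/(1-\kappa_j)^2$ and $z_j=\kappa_j^2/(1-\kappa_j)^2$. Since $1+2x_j+z_j\le(1+x_j)^2e^{z_j}$,
$$\prod_j(1+2x_j+z_j)-2\prod_j(1+x_j)+1\le\Big(\prod_j(1+x_j)-1\Big)^2+\big(e^{\sum_jz_j}-1\big)\prod_j(1+x_j)^2.$$
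As $\sum_j\beta_j^2\le Cs^{d+3}$, it follows that
$$V\le Cs^{2d+6}+C\sum_j\mathbb E\kappa_j^2.\tag{12}$$

By (11) and Taylor's theorem,
$$|\kappa_j|\le s^2\,\big|P_j\cap\{|G|\le s^2\}\big|+Cs^{2d+2}.$$
The variables $\Delta_0$ and $\Delta_1$ are independent and bounded, and have bounded densities. If $|G(y)|$ and $|G(y')|$ are both at most $s^2$, then $|\langle\Delta_1,y-y'\rangle|\le2s^2$. Conditioning on $\Delta_1$, we get
$$P\big(|G(y)|\le s^2,\ |G(y')|\le s^2\big)\le Cs^2\min\Big\{1,\frac{s^2}{|y-y'|}\Big\}.$$
Integrating over $P_j\times P_j$ gives
$$\mathbb E\big|P_j\cap\{|G|\le s^2\}\big|^2\le Cs^{2d+1}\lambda_d(s),$$
where $\lambda_d(s)=1$ for $d\ge3$ and $\lambda_2(s)=\log(1/s)$. Substituting in (12),
$$V\le Cs^{d+6}\lambda_d(s).\tag{13}$$

Under $\Pi_0$ we have $K=L$. Under $\Pi_1$, each index with $\xi_j\ne\eta_j$ in a modified cap contributes $2r^{d+1}s^{d+1}\|\varphi\|_1$ to $|K\triangle L|$. The law of large numbers over the caps gives $D(K,L)\ge c_0r^2s^2$ with probability $1-o(1)$, where $c_0>0$ depends only on $d$.

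Take the smallest $s$ that divides the side of $I$ and satisfies $c_0r^2s^2\ge A\rho$. Then $s\to0$ and $c_0r^2s^2=(1+o(1))A\rho$. By (13) and the definition of $\rho$, for large $n$,
$$JV\le CA^{(d+6)/2}\rho^{(d+6)/2}r^{-(2d+5)}\lambda_d(s)\le CA^{(d+6)/2}.$$
Lemma 4 completes the proof. ∎

## D Proof of Theorem 4

### D.1 Upper bound

Condition on the hulls and assume $\mathcal E$. In the coordinates attached to $M=\hat K$, we have $|K|\asymp1$, $|L|\le C$ and $K\subset\{|x|\le R_d\}$. The body $L$ may be in any position. The sets $K^\circ=K\setminus\hat K$ and $L^\circ=L\setminus\hat L$ have volume at most $Ch$, and
$$|K\cap L|=|\hat K\cap\hat L|+|K|\,p(\hat L\setminus\hat K)+|L|\,q(\hat K\setminus\hat L)+|K^\circ\cap L^\circ|.\tag{14}$$

Each of the four empirical frequencies used in (4) has variance at most $\gamma h/m\le C\tau^2$. By Chebyshev's inequality, all four are within $C\tau$ of their means with probability at least $1-\alpha/4$. On this event, $v_K/|K|$ and $v_L/|L|$ are within $C\tau$ of $1$.

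It remains to compare $|K||L|U$ with the last term of (14). Its mean is
$$\int_{(L^\circ\setminus\hat K)\cap\{|x|\le R_d\}}\frac{|B(x)\cap K^\circ|}{|B(x)|}\,dx.$$
The integrand lies in $[0,1]$. It equals $\mathbf 1_{K^\circ}(x)$ unless $B(x)$ meets the graph of $u_K$ or of $u_M$. By Lemma 2, applied to $K$ and to $M$, the bias is at most $C\ell^{1-d}\cdot\ell^d\sigma\le C\delta$.

For the variance, put $W=|K||L|\,\psi(X_1,Y_1)\ge0$. Then
$$\mathbb EW\le Ch,\qquad W\le\frac C{\ell^d\sigma},\qquad\mathbb E[W\mid Y_1]\le C,\qquad\mathbb E[W\mid X_1]\le C.$$
The last bound holds because a point lies in at most one box for each $e\in\mathcal N$. The variance formula for two-sample U-statistics gives
$$\operatorname{Var}(|K||L|U)\le\frac{\mathbb EW^2}{m^2}+\frac{\mathbb E(\mathbb E[W\mid X_1])^2+\mathbb E(\mathbb E[W\mid Y_1])^2}{m}\le\frac{Ch}{n^2\ell^d\sigma}+\frac{Ch}n.$$
The first term is of order $\sigma^{d+1}/(n^2\delta^d)\asymp n^{-3}\delta^{-d}=\delta^2$. The second is $C\tau^2\le C\delta^2$.

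A further application of Chebyshev's inequality shows that, with overall probability at least $1-\alpha$, the numerator and denominator in (4) are within $C\delta$ of $|K\cap L|$ and $\max\{|K|,|L|\}$. Since the latter is $\asymp1$, the upper bound follows.

### D.2 Lower bound

The function $|\zeta|$ is not a polynomial on $[-1,1]$. By linear algebra, some finitely supported signed measure on $[-1,1]$ therefore annihilates all polynomials of degree at most $d+2$, but does not annihilate $|\zeta|$. After scaling, it has the form $\nu=\nu_1-\nu_0$ for probability measures $\nu_0,\nu_1$.

Fix a nonzero admissible function $w$ and a small amplitude $a>0$. Let $\pi_i$ be the law of $(N_{\theta,0},N_{\theta,a\zeta w})$, where $\theta$ is uniform on $\mathcal T$ and $\zeta\sim\nu_i$ is independent of $\theta$. We show that
$$V\le Ca^{d+2}.\tag{15}$$

**An expression for $V$.** For all $t\in\mathbb R$ and $\Delta\in\mathbb R^d$, put
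$$F_1(t,\Delta)=\Phi(tw),\qquad F_2=e^{F_1}-1-F_1,\qquad\Psi_i(\Delta)=\iint F_i\big(a(\zeta-\zeta'),\Delta\big)\,d\nu(\zeta)\,d\nu(\zeta').$$
By (10), and because $\nu$ has total mass zero,
$$V=\int g(\Delta)\big(\Psi_1(\Delta)+\Psi_2(\Delta)\big)\,d\Delta,\qquad g(\Delta)=\frac1{|\mathcal T|^2}\int_{\mathcal T\cap(\mathcal T+\Delta)}e^{2|N_{\theta,0}\cap N_{\theta-\Delta,0}|}\,d\theta.$$
The function $g$ is bounded and has bounded support. Both $|\mathcal T\setminus(\mathcal T+\Delta)|$ and $|N_{\theta,0}\setminus N_{\theta-\Delta,0}|$ are at most $C|\Delta|$, so
$$|g(\Delta)-g(0)|\le C|\Delta|.\tag{16}$$

**Smoothness.** Clearly $|F_1|\le C|t|$. We claim that
$$|\partial_t^jF_1(t,\Delta)|\le C|\Delta|^{1-j}\qquad\text{for }|t|\le c|\Delta|,\ \ 0\le j\le d+3.\tag{17}$$
Since $F_1$ is homogeneous of degree one in $(t,\Delta)$, we may assume $|\Delta|=1$.

If $|\Delta_1|\le1/2$, then $|G|\ge1/2$ on $I$. Hence $F_1=0$ for small $t$, because $\int w=0$.

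Otherwise, $|\partial_iG|\ge1/(2\sqrt d)$ for some $i$. For $|t|\le c$, the map $y_i\mapsto G+tw$ is then monotone on $\mathbb R$, with derivative bounded away from zero. By the implicit function theorem, its zero $Z(t,y_{-i})$ has uniformly bounded $t$-derivatives of orders $1,\dots,d+3$. Using $\int w=0$ again,
$$\partial_tF_1=-\frac12\int w\operatorname{sign}(G+tw)\,dy=\pm\int\!\!\int_{-\infty}^{Z(t,y_{-i})}w\,dy_i\,dy_{-i}.$$
Differentiating under the integral sign proves (17).

For $\Delta$ in the support of $g$ and $|t|\le c|\Delta|$, the chain rule and (17) give $|\partial_t^{d+3}F_2|\le C|\Delta|^{-d-1}$. Also $|F_2|\le Ct^2$ for $|t|\le2$.

Polynomials in $\zeta-\zeta'$ of degree at most $d+2$ integrate to zero against $\nu\otimes\nu$. We apply Taylor's theorem when $|\Delta|\ge Ca$, and the bounds on $|F_1|$ and $|F_2|$ otherwise. This gives
$$|\Psi_1(\Delta)|\le Ca\Big(1+\frac{|\Delta|}a\Big)^{-d-2},\qquad g(\Delta)|\Psi_2(\Delta)|\le Ca^2\Big(1+\frac{|\Delta|}a\Big)^{-d-1}.\tag{18}$$

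**Cancellation.** Exchanging $\zeta$ and $\zeta'$ and using (11),
$$\Psi_1(\Delta)=-\frac12\iint\int_I\big(a|\zeta-\zeta'|\,|w(y)|-|G(y)|\big)_+\,dy\,d\nu\,d\nu.$$
For each $\Delta_1$, integration over $\Delta_0\in\mathbb R$ yields
$$-\tfrac12a^2\|w\|_2^2\iint(\zeta-\zeta')^2\,d\nu\,d\nu=0.$$
Since $\Psi_1$ is integrable by (18), we conclude that $\int\Psi_1=0$. By (16) and (18),
$$V=\int\big(g-g(0)\big)\Psi_1+\int g\,\Psi_2\le Ca^{d+2}.$$
This proves (15).

**Separation.** Take $a=c_1J^{-1/(d+2)}$ with $c_1$ small. By Lemma 4, the errors of any test between $\Pi_0$ and $\Pi_1$ sum to at least $3/4$ for large $n$.

Under either prior, $|K|=|L|=|K_0|-o(1)$, and
$$D(K,L)=\frac{r^{d+1}a\|w\|_1}{2|K|}\sum_{\text{modified caps}}|\zeta|.$$
Thus, under $\Pi_i$, the ratio $D(K,L)/(Jr^{d+1}a)$ converges in probability to $\|w\|_1\int|\zeta|\,d\nu_i\,/\,(4|K_0|)$. The two limits are different, and
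$$Jr^{d+1}a\asymp r^{2+(d-1)/(d+2)}\asymp n^{-3/(d+2)}.$$

Suppose an estimator had error at most $c\delta$ with probability greater than $2/3$ for all $K,L$, where $c$ is small. Thresholding it between the two limits would give a test whose errors sum to at most $2/3+o(1)$, which is a contradiction. ∎

## E Proof of Proposition 1

Estimate $|L|$ by $v_L$, and $|K\cap L|$ by $|K\cap\hat L|+v_L\,q_m(K\setminus\hat L)$. As in Appendix D.1, both errors are at most $C\tau|L|$ with probability at least $1-\alpha/2$. The resulting estimate of $D(K,L)$ has error at most $C\tau$, and thresholding it gives the test.

For the lower bound, take $K=K_0$ and fix a notch $N=N_{\theta,0}$. Form $L$ by removing this notch from each cap independently with probability $\epsilon=c_2J^{-1/2}$. In the Poisson model of Appendix C.2, the likelihood ratio for one cap is $1-\epsilon+\epsilon F_N$. Its chi-square divergence from the null is $\epsilon^2(e^{|N|}-1)$. The divergence for all caps is therefore at most $\exp(Cc_2^2)-1$, which is less than $1/2$ for small $c_2$.

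With probability $1-o(1)$, at least $J\epsilon/2$ notches are removed. In that case
$$D(K,L)\ge c\sqrt J\,r^{d+1}\asymp\tau.$$
Hence every test has risk at least $1/2$ at separation $c\tau$ for large $n$. ∎
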